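# A Short Convergence Proof for Distributed Optimisation With Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns an algorithm of Ojha and Rajawat [1] for minimising a sum of smooth, strongly convex functions over a directed graph with row-stochastic weights and bounded, time-varying delays. Their main theorem says that, with suitable step sizes, every agent eventually stays within $O(\varepsilon)$ of the optimum. We give a short proof by showing that a weighted average of the agents performs exact gradient descent on a shifted and reweighted objective. The proof gives linear convergence to the optimum, covers all the step sizes of [1], and removes two of its assumptions. Beyond elementary calculus and linear algebra, it uses only the Perron–Frobenius theorem.

## I. Introduction

In distributed optimisation, agents holding private cost functions seek the minimiser of their sum by talking to their neighbours. An agent that broadcasts does not know who is listening, so the natural mixing weights are only row-stochastic. Such weights favour some agents over others. Mai and Abed [2] corrected this by dividing each gradient by an estimate of the corresponding entry of the left Perron vector. FROST [3] combines that correction with gradient tracking and converges linearly when there are no delays.

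Delays introduce a second bias, since they rescale the value on which the agents agree. This bias can be measured by passing a known signal through the same network, an idea found in Scutari, Barbarossa and Pescosolido [4] and in the square-wave tracker of Du et al. [5]. Ojha and Rajawat [1] built their algorithm on the latter. Their proof takes the tracker's limit from [5], estimates the consensus error and the gradient error, and expands a squared distance term by term using co-coercivity. The expansion loses a factor of 4. To recover it, they solve a quadratic inequality for the step size and assume that the local smoothness constants are close to one another. We know of no other proof of their theorem. The analyses of related algorithms in [3], [6] couple three errors and bound the spectral radius of a $3\times3$ matrix.

In this paper we put both the disagreement between agents and the error in the eigenvector estimate *into the objective function*. The iteration then becomes exact gradient descent, and the two errors need to be evaluated only at the optimum. One triangle inequality replaces the expansion and the step-size calculation. We also prove the required property of the tracker, so no result of [1] or [5] is used.

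The tools are classical. Convergence of perturbed contractions goes back to Ostrowski and others; see Ortega and Rheinboldt [7]. For decentralised gradient descent with symmetric weights, Yuan, Ling and Yin [8] use an auxiliary (penalised) objective, and Larsson and Michelusi [9] give a contraction analysis that is the closest in spirit to ours.

Sections II–IV fix the notation, the network and the problem. Section V states the algorithm and Section VI proves convergence. Section VII gives examples and Section VIII concludes.

## II. Notation

Vectors and matrices are in boldface, and $\mathbf 1$ is the column of $N$ ones. We write $[\mathbf v]_i$ and $[\mathbf M]_{ij}$ for entries, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The index $k$ counts gradient steps, or *epochs*, and $t$ counts communication steps within an epoch. Sums over $i$ or $j$ run from $1$ to $N$.

## III. Network Terminology

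The $N$ agents are the nodes of a directed graph. Its weight matrix $\mathbf A=\{a_{ij}\}$ is nonnegative and row-stochastic, with $a_{ij}>0$ exactly when $i$ receives from $j$. We have $a_{ii}>0$ for each $i$. This is implicit in [1], because the algorithm divides by $a_{ii}$ at epoch 1.

If the graph is strongly connected, $\mathbf A$ is therefore primitive. The Perron–Frobenius theorem [10, Ch. 8] then gives a positive row vector $\mathbf u=(u_1,\dots,u_N)$ with $\mathbf u\mathbf A=\mathbf u$ and $\mathbf u\mathbf 1=1$, and constants $C>0$ and $\lambda\in(0,1)$, such that

$$
\|\mathbf A^m-\mathbf 1\mathbf u\|\le C\lambda^m\qquad(m\ge0). \tag{1}
$$

## IV. Problem Formulation

Agent $i$ holds $f_i:\mathbb R^n\to\mathbb R$, and the agents wish to solve

$$
\min_{\mathbf x\in\mathbb R^n}\ \frac1N\sum_i f_i(\mathbf x). \tag{P1}
$$

We make two assumptions, both taken from [1].

**A1.** The graph is strongly connected.

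**A2.** Each $f_i$ is $\sigma_i$-strongly convex, with $\sigma_i>0$, and has an $l_i$-Lipschitz gradient.

Put $\sigma=\sum_i\sigma_i$ and $L=\sum_i l_i$, so that $0<\sigma\le L$. Problem (P1) has a unique solution $\mathbf x^*$, and $\sum_i\nabla f_i(\mathbf x^*)=\mathbf 0$.

The main result of [1], its Theorem 2, also assumes bounded subgradients and

$$
\Big(\sum_i l_i\Big)^2>\frac34\,N\sum_i l_i^2. \tag{2}
$$

We need neither. The first is in fact incompatible with strong convexity on $\mathbb R^n$, as noted in [3], [9].

## V. The Algorithm

### A. Average Tracking With Delays

Fix a gain $\kappa\in(0,1)$ and an integer delay bound $D\ge1$. As in [1], the delay $\tau(t)\in\{0,\dots,D\}$ varies with time and is common to all links. We allow any such sequence, and a different one in each epoch. The tracker [1, (16)] is

$$
z_i(t+1)=(1-\kappa)z_i(t)+\kappa\sum_j a_{ij}\,z_j(t-\tau(t)),\qquad t\ge0. \tag{3}
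$$

The normalised gain $\kappa'$ of [1] equals $\kappa$, since the rows of $\mathbf A$ sum to one.

An epoch begins with the tracker at a consensus value $c$, and each agent adds a *jump* $\beta_i$ to its state:

$$
z_i(t)=c\quad(t<0),\qquad z_i(0)=c+\beta_i. \tag{4}
$$

The tracker then settles at a new consensus value $c+\Delta c$, from which the next epoch begins. The algorithm of [1] is defined through these equilibrium values (see its (17) and (18d)), and we use the same model. Lemma 1 shows that the values exist.

### B. The Updates

The points $\mathbf x_i(0)$ are arbitrary, and $\mathbf e_i(0)$ is the $i$th basis vector of $\mathbb R^N$. The variables $\mathbf x_i$ and $\mathbf e_i$ are held fixed during an epoch. An epoch outlasts the delays, so the copies received at its end are those of that epoch.

*Eigenvector update and scaled gradient:*

$$
\mathbf e_i(k+1)=\sum_j a_{ij}\mathbf e_j(k),\qquad 
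\mathbf b_i(k)=\frac{\nabla f_i(\mathbf x_i(k))}{[\mathbf e_i(k)]_i}. \tag{5a}
$$

Thus $[\mathbf e_i(k)]_i=[\mathbf A^k]_{ii}\ge a_{ii}^k>0$.

*Average tracking:* In epoch $k\ge1$, two copies of (3) run under the same delays. The vector copy $\mathbf r$ has jumps $\mathbf b_i(k)-\mathbf b_i(k-1)$. The scalar copy $s$ is driven by a square wave and has jump $(-1)^k$ at every agent. If their equilibria move by $\Delta\mathbf c_r(k)$ and $\Delta c_s(k)$, the search direction is

$$
\mathbf p(k)=\sum_i u_i\mathbf b_i(0)+\sum_{m=1}^{k}\frac{\Delta\mathbf c_r(m)}{|\Delta c_s(m)|}. \tag{5b}
$$

*Descent step:*

$$
\mathbf x_i(k+1)=\sum_j a_{ij}\mathbf x_j(k)-\alpha_k\mathbf p(k). \tag{5c}
$$

These are the updates (18a–e) of [1]. They are indexed as in the proof of its Theorem 1, where the step from $k$ to $k+1$ uses the gradients at $k$.

## VI. Convergence Analysis

Two lemmas precede the theorem. The first says that the delays multiply the response to every jump by the same positive number.

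**Lemma 1.** *Let A1 hold. There is $\theta>0$, depending only on $\kappa$ and the delay sequence, such that every solution of (3)–(4) satisfies $z_i(t)\to c+\theta\sum_j u_j\beta_j$ for all $i$.*

*Proof.* The recursion is linear, acts coordinatewise and preserves constants, so we may take scalar states and $c=0$. The vector of states is then $P_t(\mathbf A)\boldsymbol\beta$, where the polynomials $P_t$ are given by $P_t=0$ for $t<0$, $P_0=1$, and

$$
P_{t+1}(\xi)=(1-\kappa)P_t(\xi)+\kappa\,\xi\,P_{t-\tau(t)}(\xi).
$$

Their coefficients are nonnegative, so (1) gives

$$
\|P_t(\mathbf A)-P_t(1)\mathbf 1\mathbf u\|\le C\,P_t(\lambda).
$$

Each $P_{t+1}(\lambda)$ is at most $1-\kappa+\kappa\lambda<1$ times the largest of its $D+1$ predecessors. Hence $P_t(\lambda)\to0$.

It remains to show that $h_t=P_t(1)$ has a positive limit. We use the shrinking-interval argument of agreement theory (cf. [11, §7.3]). Each $h_{t+1}$ is a convex combination of $h_{t-D},\dots,h_t$ with weight at least $1-\kappa$ on $h_t$. So the intervals $I_t=\operatorname{conv}\{h_{t-D},\dots,h_t\}$ are nested. By induction, $h_{t+j}$ is a convex combination of the same numbers with weight at least $(1-\kappa)^j$ on $h_t$. With $\gamma=(1-\kappa)^D$, this gives

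$$
I_{t+D}\subseteq\gamma h_t+(1-\gamma)I_t .
$$

The intervals therefore shrink to a point $\theta$. Taking $t=0$, where $h_0=1$ and $I_0=[0,1]$, shows that $\theta\ge\gamma>0$. ∎

The second lemma is the textbook bound for one gradient step (cf. [12, Ch. 1], [9]).

**Lemma 2.** *Let $\phi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $\ell$-Lipschitz gradient, and let $\alpha\ge0$. Then $\mathbf y\mapsto\mathbf y-\alpha\nabla\phi(\mathbf y)$ is Lipschitz with constant $\max\{|1-\alpha\mu|,|1-\alpha\ell|\}$.*

*Proof.* See Appendix A. ∎

We can now prove the main result.

**Theorem 1.** *Let A1 and A2 hold, and let the step sizes satisfy*

$$
0<\liminf_k\alpha_k\le\limsup_k\alpha_k<2/L, \tag{6}
$$

*so that $q=\limsup_k\max\{|1-\alpha_k\sigma|,|1-\alpha_kL|\}<1$. For every $\rho$ with $\max\{q,\lambda\}<\rho<1$, the iterates of (5) satisfy*

$$
\|\mathbf x_i(k)-\mathbf x^*\|=O(\rho^k)\qquad\text{for all } i,
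$$

*with a constant independent of the delays. In particular, for every $\varepsilon>0$, all agents are within $\varepsilon$ of $\mathbf x^*$ from some epoch onwards.*

*Proof.* The two trackers in an epoch share the factor $\theta$ of Lemma 1, so it cancels in their ratio. The $m$th ratio in (5b) is thus $\sum_i u_i(\mathbf b_i(m)-\mathbf b_i(m-1))$, and the sum telescopes to

$$
\mathbf p(k)=\sum_i w_i(k)\nabla f_i(\mathbf x_i(k)),\qquad w_i(k)=\frac{u_i}{[\mathbf A^k]_{ii}}>0. \tag{7}
$$

The delays play no further part.

Let $\mathbf y(k)=\sum_i u_i\mathbf x_i(k)$ and $\mathbf d_i(k)=\mathbf x_i(k)-\mathbf y(k)$. All agents subtract the same vector in (5c), so

$$
\mathbf x_i(k)=\sum_j[\mathbf A^k]_{ij}\mathbf x_j(0)-\sum_{m<k}\alpha_m\mathbf p(m).
$$

The last sum cancels in $\mathbf d_i(k)$, and (1) gives

$$
\mathbf d_i(k)=\sum_j\big([\mathbf A^k]_{ij}-u_j\big)\mathbf x_j(0)=O(\lambda^k),\qquad w_i(k)=1+O(\lambda^k). \tag{8}
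$$

Now define

$$
F_k(\mathbf y)=\sum_i w_i(k)\,f_i\big(\mathbf y+\mathbf d_i(k)\big),\qquad T_k(\mathbf y)=\mathbf y-\alpha_k\nabla F_k(\mathbf y).
$$

By (7), $\mathbf p(k)=\nabla F_k(\mathbf y(k))$. Averaging (5c) with weights $u_i$ therefore gives the exact identity

$$
\mathbf y(k+1)=T_k(\mathbf y(k)).
$$

The function $F_k$ is strongly convex and smooth with constants $\sum_i w_i(k)\sigma_i\to\sigma$ and $\sum_i w_i(k)l_i\to L$. Fix $q'\in(q,\rho)$. By Lemma 2, $T_k$ is $q'$-Lipschitz for all $k$ from some $k_0$ onwards. By (8) and the Lipschitz continuity of the gradients,

$$
\nabla F_k(\mathbf x^*)=\sum_i\nabla f_i(\mathbf x^*)+O(\lambda^k)=O(\lambda^k).
$$

Hence, for some $M$ and all $k\ge k_0$,

$$
\begin{aligned}
\|\mathbf y(k+1)-\mathbf x^*\|&\le\|T_k(\mathbf y(k))-T_k(\mathbf x^*)\|+\|\alpha_k\nabla F_k(\mathbf x^*)\|\\
&\le q'\,\|\mathbf y(k)-\mathbf x^*\|+M\rho^k .
\end{aligned} \tag{9}
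$$

Choose $K\ge M/(\rho-q')$ with $\|\mathbf y(k_0)-\mathbf x^*\|\le K\rho^{k_0}$. Induction in (9) gives $\|\mathbf y(k)-\mathbf x^*\|\le K\rho^k$ for all $k\ge k_0$. Since $\mathbf x_i(k)=\mathbf y(k)+\mathbf d_i(k)$, the theorem follows from (8). ∎

Theorem 1 contains Theorem 2 of [1], including the step sizes chosen there. Indeed, with $L_k=\sum_i w_i(k)l_i$, condition (28) of [1] requires

$$
4N\alpha_k^2\sum_i\big(w_i(k)l_i\big)^2-8\alpha_kL_k+4<1 .
$$

By the Cauchy–Schwarz inequality, the left side is at least $4(1-\alpha_kL_k)^2$. So $\tfrac12<\alpha_kL_k<\tfrac32$, and (6) follows because $L_k\to L$.

## VII. Examples

Both experiments in [1] use 22 agents with costs of the form $(x+c_i)^2$, so $\sigma=L=44$. Theorem 1 applies to every constant step in $(0,1/22)$. The step $1/44$ gives $q=0$, so any rate $\rho\in(\lambda,1)$ is attained.

For two agents with $l_1=1$ and $l_2=10$, condition (2) fails and the theorem of [1] does not apply. Theorem 1 gives linear convergence for every constant step in $(0,2/11)$.

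Finally, consider the factor $\theta$. For a constant delay $\tau$, the quantity $h_t+\kappa(h_{t-1}+\dots+h_{t-\tau})$ is conserved. So $\theta=1/(1+\kappa\tau)$, in agreement with [1, (17)]. For varying delays, $\theta$ is not determined by the mean delay. If $D=1$ and $\tau(0)=0$, then $h_0=h_1=1$, and $\theta=1$ whatever the later delays are. This is why our proof uses only that $\theta$ is positive and shared by the two trackers.

## VIII. Conclusion

The algorithm of Ojha and Rajawat is gradient descent on objectives $F_k$ whose gradients at the optimum vanish geometrically. This observation proves their convergence theorem with fewer assumptions and with a rate that is linear in the number of epochs. Like the original theorem, the result concerns trackers read at equilibrium and a delay common to all links. Trackers stopped before equilibrium, and delays that differ between links, need a separate analysis.

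## Appendix A

*Proof of Lemma 2.* If $\phi$ is $C^2$, the Jacobian $\mathbf I-\alpha\nabla^2\phi$ is symmetric with spectrum in $[1-\alpha\ell,\,1-\alpha\mu]$. Its norm is at most the stated constant, and integrating along a segment proves the claim.

In general, convolve $\phi$ with a smooth probability density supported in the ball of radius $\delta$ about the origin. The result is $C^2$. Being an average of translates of $\phi$, it has the same constants $\mu$ and $\ell$, and its gradient is everywhere within $\ell\delta$ of $\nabla\phi$. Apply the $C^2$ case and let $\delta\to0$. ∎
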